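\documentclass[aps,pra,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Continuous Strategy Replicator Dynamics in Discontinuous Zero--Sum Games\\ Can Imitate Any Bounded Two--Player Game}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Learning in zero--sum games is considered predictable: for finite games, and for continuous payoffs on a cube, the replicator dynamics earns the value of the game on average. We show that an auction--type discontinuity brings back the behavior of general--sum games. Given a two--player game with bounded payoffs, let each agent also submit a bid in $[0,1]$, and let the lower bidder collect from the opponent his payoff in the given game plus a large fixed prize. The new game is zero--sum. We study its replicator dynamics from any initial strategies whose logarithms are bounded and Lipschitz in the bid, with a temperature that is zero or eventually below a small constant times $1/t$. We prove that the agents eventually obey the learning equations of the given general--sum game, up to a relative error in their choice probabilities that is inversely proportional to the prize and does not grow with time. At zero temperature this has two exact consequences. First, for every compactly supported Lipschitz flow there is a zero--sum game in which each such learning trajectory approaches an orbit of the flow, traversed in logarithmic time, and every orbit in the support occurs. Second, there is a zero--sum game on the unit square, with a value and with a payoff that is constant on each of eighteen triangles, in which the average reward from uniform initial strategies does not converge.
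\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learners that share an environment form a dynamical system, and a basic task of the theory is to infer its long--term behavior from the structure of the game. For $Q$--learning with Boltzmann exploration, this system is a replicator equation with an entropic term~\cite{Sato2003,Tuyls2003}. Galstyan~\cite{Galstyan} extended the description to continuous action sets, with auction bids as a motivation, and computed the steady states of several games. One of them, the investment game, awards a prize according to the order of two numbers, so that its payoff jumps where they are equal.

A familiar dividing line in this subject separates zero--sum from general--sum games. In finite zero--sum games the strategies may oscillate, but their time averages approach the Nash equilibria and the average reward tends to the value. In general--sum games there may be several stable outcomes, time averages may cycle, and essentially arbitrary dynamics can occur.

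In this paper we show that the jump of the investment game can erase this line. We start from any two--player game with bounded payoffs $(A,B)$, which we call the \emph{hidden game}. Each agent chooses a move of the hidden game together with a bid. If the first agent bids lower, the second pays him $K+A$. If the second bids lower, the first pays him $K+B$. The resulting game is zero--sum, and it needs no third player to absorb the difference of the payoffs.

Game theory predicts that both agents bid zero, split the tie, and play the zero--sum game $(A-B)/2$. Learning agents do drive their bids to zero, but they never tie, and their moves evolve as if they were playing $(A,B)$. Theorem~\ref{thm:main} makes this precise, with a relative error $O(1/K)$ in the choice probabilities that is uniform over all late times. It requires a large prize $K$ and a temperature that is zero or decays at least as fast as a small multiple of $1/t$. It holds for all initial strategies whose logarithms are bounded and Lipschitz in the bid.

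Since the error does not grow, a fixed $K$ suffices for exact asymptotic statements. At zero temperature, every compactly supported Lipschitz flow in $\mathbb R^d$ describes, after rescaling and in logarithmic time, the long--term play in a zero--sum game with $(d+1)$--dimensional actions (Theorem~\ref{thm:flow}). With one--dimensional actions, as in~\cite{Galstyan}, the average reward can already fail to converge (Theorem~\ref{thm:square}). The games in both theorems have a value and optimal mixed strategies.

Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:model} defines the model and proves the main theorem, apart from a stability estimate that is given in the Appendix. Section~\ref{sec:example} applies the theorem to three hidden games, and Section~\ref{sec:discussion} discusses open questions.

\section{Background and Related Work}
\label{sec:back}

Without its entropic term, the replicator equation is the continuous--time form of exponential weights. In finite zero--sum games its time averages approach the set of equilibria~\cite{Freund,HSV}. When an interior equilibrium exists, almost every orbit is recurrent~\cite{MPP}, and the chaos found in~\cite{Sato2002} is of the conservative, Hamiltonian kind. The equation on continuous strategy spaces was studied in~\cite{Oechssler}, and convergence on average of no--regret learning extends to continuous zero--sum games~\cite{Balandat}. At a constant positive temperature the strategies themselves converge to a unique steady state. This is shown for finite zero--sum games in~\cite{Leonardos} and for bounded payoffs on continuous spaces in~\cite{Lascu}.

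For general--sum games, Shapley~\cite{Shapley} found cycles of fictitious play, and the same cycles govern time averages of the replicator equation~\cite{Gaunersdorfer,HSV}. Best--reply and gradient dynamics can be essentially arbitrary~\cite{Corchon}. The result closest to ours is that of Andrade, Frongillo and Piliouras~\cite{Andrade}, who showed that replicator dynamics in matrix games approximates arbitrary dynamical systems over finite times. Their games are general--sum. Our contribution is the passage from general--sum games to two--player zero--sum games, valid over an infinite time horizon. The hidden games in our examples follow the ideas of~\cite{Shapley,Corchon}.

It is classical that discontinuous games may have no value~\cite{Sion}, and that their finite approximations may be misleading~\cite{Aspect}. The game of naming the larger number is the basic obstruction to the minimax theorem, and is closely tied to the limits of online learning~\cite{Hanneke}. The same obstruction is present here. A replicator learner has bounded regret against any fixed bounded density. Hence the average reward converges whenever the game restricted to such densities has a value. In our games that restriction has no value, because any density can be undercut. This explains why the usual convergence proof does not apply, but it says nothing about what the learners do instead, which is the question answered below.

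\section{Model}
\label{sec:model}

The first agent chooses a move $a\in S_1$ and a bid $x\in[0,1]$. The second chooses $b\in S_2$ and $y\in[0,1]$. Each $S_i$ is a finite set or a cube, and integrals over finite sets are sums. The first agent receives $f$ and the second receives $-f$, where
\begin{equation}
f(a,x,b,y)=\begin{cases} K+A & \text{if } x<y,\\ (A-B)/2 & \text{if } x=y,\\ -K-B & \text{if } x>y.\end{cases}
\label{eq:game}
\end{equation}
Here $A$ and $B$ are Borel functions of $(a,x,b,y)$ with $|A|,|B|\le1$, Lipschitz in each bid with some constant $L$. The hidden game has payoffs
\[
A_0(a,b)=A(a,0,b,0),\qquad B_0(a,b)=B(a,0,b,0).
\]
Dependence on the bids allows for bidding costs. For instance, with a single move and $A=-B=x-y$, Equation~\ref{eq:game} is strategically equivalent to the investment game of~\cite{Galstyan} with investments $1-x$, $1-y$ and a market worth $2K$.

We call the game \emph{plain} if $A$ and $B$ do not depend on the bids. In a plain game with $K\ge1$, winning is at least as good as a tie, and a tie is at least as good as losing. Optimal strategies for $(A-B)/2$, played with zero bids, are therefore optimal for $f$. Such strategies exist when the move sets are finite or $A,B$ are continuous.

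The strategies are densities $p_1(a,x,t)$ and $p_2(b,y,t)$. The rewards of the pure actions are $r_1=\int fp_2\,db\,dy$ and $r_2=-\int fp_1\,da\,dx$. We write $u(t)=\int r_1p_1$ for the expected reward of the first agent, and $U(t)=\int_0^tu(s)\,ds$. The replicator equations of~\cite{Galstyan} are
\begin{equation}
\frac1{p_i}\frac{\partial p_i}{\partial t}=r_i-\int r_ip_i+\lambda_i,\qquad
\lambda_i=-T\Big[\ln p_i-\int p_i\ln p_i\Big].
\label{eq:rep}
\end{equation}
Equivalently, each agent keeps a score $\Xi_i$ for every action, and
\begin{equation}
\partial_t\Xi_i=r_i-T\,\Xi_i,\qquad p_i=e^{\Xi_i}\Big/\int e^{\Xi_i}.
\label{eq:score}
\end{equation}

We allow $T=T(t)\ge0$ to be a continuous function of time. This covers $Q$--learning with geometric cooling. Indeed, let $\partial_sQ_i=\alpha(r_i-Q_i)$, and let the inverse temperature be $\beta=e^{\nu\alpha s}$ with $0<\nu\le1$. Then $\Xi_i=\beta Q_i$ obeys Equation~\ref{eq:score} in the time $t=\int\alpha\beta\,ds$, with $T=(1-\nu)/(1+\nu t)$. The case $T\equiv0$ is the ordinary replicator equation.

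An initial condition is \emph{admissible} if the functions $\ln p_i$ are bounded, Borel, and Lipschitz in the bid uniformly over moves. We enlarge $L$ so that it also bounds this Lipschitz constant. Equation~\ref{eq:score} is a Lipschitz differential equation in the supremum norm, so solutions exist for all $t\geq 0$, are unique, and depend continuously on the initial scores.

\subsection{Long--Term Solution}

Let $P_1(a,t)=\int p_1\,dx$ and $P_2(b,t)=\int p_2\,dy$ be the distributions of the moves.

\begin{theorem}
\label{thm:main}
There are absolute constants $K_0,C,\vartheta_0>0$ with the following property. Let $K\ge K_0$ and $\limsup_{t\to\infty}tT(t)\le\vartheta_0$. For every game of the form~\ref{eq:game} and every admissible initial condition:

(i) The mean bids tend to zero exponentially fast.

(ii) There are scores $\xi_1(a,t)$ and $\xi_2(b,t)$, bounded for each $t$, that satisfy
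\begin{equation}
\partial_t\xi_1=\int A_0P_2\,db-T\xi_1,\qquad
\partial_t\xi_2=\int B_0P_1\,da-T\xi_2,
\label{eq:hidden}
\end{equation}
and such that, for all sufficiently large $t$ and all moves,
\begin{equation}
e^{-C/K}\,\frac{e^{\xi_i}}{Z_i}\le P_i\le e^{C/K}\,\frac{e^{\xi_i}}{Z_i},\qquad Z_i(t)=\int e^{\xi_i}.
\label{eq:choice}
\end{equation}

(iii) If $T\equiv0$, then $U(t)=\frac12\ln(Z_1/Z_2)+O(1)$.

(iv) If $T\equiv0$ and the game is plain, the initial scores can be taken to be the initial values of $\ln p_i$ at bid zero. Then $P_i\le\Lambda e^{\xi_i}/Z_i$ for all $t\ge0$, where $\Lambda$ depends only on $K$ and $L$.
\end{theorem}

Apart from the factors $e^{\pm C/K}$, Equations~\ref{eq:hidden} and~\ref{eq:choice} are Equation~\ref{eq:score} for the hidden game. The error concerns the choice rule. We do not claim that the moves stay near one exact solution of the hidden replicator equation forever.

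The mechanism is as follows. An action with bid zero wins almost surely, so its score records only the winner's payoff: $A$ for the first agent and $B$ for the second. This bid is never actually played. However, the two bid distributions chase each other toward zero, and the mass left behind dies out quickly. As a result, the probability of a move is nearly proportional to its density at bid zero.

We now give the proof. Let $\delta\le1/10$ be an absolute constant, to be fixed in Step 2, and put $K_0=1/\delta$ and $\vartheta_0=\delta/5$. We write $\osc$ for supremum minus infimum. Formulas for the first agent have symmetric counterparts for the second.

\medskip\noindent\emph{Step 1: dependence on the bid.}
Let $E(s,t)=\exp(-\int_s^tT)$, which is at most $1$ for $s\le t$. Up to an additive function of time,
\begin{equation}
\ln p_i(t)=E(0,t)\ln p_i(0)+\int_0^tE(s,t)\,r_i(s)\,ds .
\label{eq:duhamel}
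\end{equation}
Since $|r_i|\le K+1$, we get $\osc\ln p_i(t)\le\osc\ln p_i(0)+2(K+1)t$. Also, $\lambda_i$ has mean zero under $p_i$. Hence there is a time $t_1$, equal to $0$ if $T\equiv0$, such that
\begin{equation}
|\lambda_i|\le\osc\lambda_i\le\delta K\qquad(t\ge t_1).
\label{eq:lambda}
\end{equation}

Let $\rho_i$ and $F_i$ be the density and the distribution function of the bid of agent $i$, and let $\pi_i(t)=\rho_i(0,t)$. Raising the bid from $0$ to $x$ turns a win into a loss when $y<x$, and otherwise changes only the argument of $A$. Therefore
\[
\big|r_1(a,0,t)-r_1(a,x,t)-2KF_2(x,t)\big|\le2F_2(x,t)+\min(Lx,2).
\]
Define
\[
h_1(a,x,t)=\ln\frac{p_1(a,0,t)}{p_1(a,x,t)},\qquad
\phi_1(x,t)=2K\int_0^tE(s,t)F_2(x,s)\,ds .
\]
Equation~\ref{eq:duhamel} gives
\begin{equation}
|h_1-\phi_1|\le\phi_1/K+Lx+t\min(Lx,2).
\label{eq:profile}
\end{equation}
The function $\phi_1$ does not depend on the move, but it can grow linearly in time. We must show that it stays bounded at the bids that are typically played.

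\medskip\noindent\emph{Step 2: neither agent escapes.}
The following estimate is proved in the Appendix.

\begin{lemma}
\label{lem:race}
There is an absolute constant $c\in(0,1)$, independent of $\delta\le1/10$, with the following property. Suppose that $K\ge1/\delta$ and that Equation~\ref{eq:lambda} holds. Then, from some time $t_2\ge t_1$ on, $c\le\pi_1/\pi_2\le1/c$, and each agent has the lower bid with probability at least $c$. If $T\equiv0$, then $t_2$ depends only on $K$ and $L$.
\end{lemma}

We fix $\delta=c/40$, so that $cK\ge40$. The lemma gives
\begin{equation}
|u(t)|\le(1-2c)K+1\qquad(t\ge t_2).
\label{eq:u}
\end{equation}
Below, $C'$ denotes varying constants that depend only on $K$, $L$ and $t_2$. By Equation~\ref{eq:profile}, $|h_i|\le C'$ for $t\le t_2$. Since $\rho_i$ has unit mass, $1/C'\le\rho_i\le C'$ for these times.

\medskip\noindent\emph{Step 3: a logistic inequality.}
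Fix $z\in(0,1)$, write $F_i=F_i(z,t)$, and set
\[
m=\frac{F_1+F_2}2,\qquad D=F_1(1-F_2)+F_2(1-F_1).
\]
Integrate Equation~\ref{eq:rep} over the bids below $z$, and add the results for the two agents. Because the game is zero--sum, all encounters in which both bids are below $z$ cancel. What remains is
\[
2\,\partial_tm=\int_{x\le z<y}fp_1p_2-\int_{y\le z<x}fp_1p_2-u(F_1-F_2)
+\int_{x\le z}\lambda_1p_1+\int_{y\le z}\lambda_2p_2 .
\]
The first two terms together are at least $(K-1)D$. Since $\lambda_i$ has mean zero, its integral above is at most $F_i(1-F_i)\osc\lambda_i$ in absolute value. Moreover,
\[
|F_1-F_2|\le D,\qquad F_1(1-F_1)+F_2(1-F_2)\le D,\qquad 2m(1-m)\le D .
\]
Thus
\begin{equation}
2\,\partial_tm\ge\big(K-1-|u|-\max_i\osc\lambda_i\big)D .
\label{eq:balance}
\end{equation}
By Equations~\ref{eq:lambda} and~\ref{eq:u}, the bracket is at least $(2c-3\delta)K\ge cK$. We obtain
\begin{equation}
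\partial_tm\ge cK\,m(1-m)\qquad(t\ge t_2).
\label{eq:logistic}
\end{equation}
For a single move, $A=B=0$, $T\equiv0$ and identical agents, the same calculation gives an exact logistic equation, familiar from Iwai's model of imitation~\cite{Iwai}.

Equation~\ref{eq:logistic} has two consequences. First, the odds $(1-m)/m$ decay at rate at least $cK$. Since $m(z,t_2)\ge z/C'$, we have $1-m(z,t)\le C'e^{-cKt}/z$. Taking $z_t=e^{-cKt/2}$ gives
\begin{equation}
1-F_i(z_t,t)\le C'e^{-cKt/2},
\label{eq:tail}
\end{equation}
which proves (i). Second, $-\partial_t\ln(1-m)\ge cKm\ge cKF_2/2$. Integrating from $t_2$, and using $1-m\ge(1-F_1)/2$, we find
\begin{equation}
\phi_1(x,t)\le C'x+\frac4c\ln\frac2{1-F_1(x,t)}\qquad(0\le x<1).
\label{eq:phi}
\end{equation}
The term $C'x$ accounts for the times before $t_2$.

\medskip\noindent\emph{Step 4: the distribution of moves.}
Let $\sigma_1(a,t)=p_1(a,0,t)/\pi_1(t)$. This is a probability density on $S_1$, and
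\[
\frac{P_1(a)}{\sigma_1(a)}=\pi_1\int_0^1e^{-h_1(a,x)}dx,\qquad
\rho_1(x)=\pi_1\int\sigma_1(a')e^{-h_1(a',x)}da' .
\]
By Equation~\ref{eq:profile}, for any two moves,
\[
|h_1(a,x)-h_1(a',x)|\le\Delta(x):=2\phi_1/K+2Lx+2t\min(Lx,2).
\]
Hence $P_1/\sigma_1$ lies between $\int\rho_1e^{-\Delta}$ and $\int\rho_1e^{\Delta}$. The product of these two integrals is at least one, so
\begin{equation}
|\ln(P_1/\sigma_1)|\le\ln\int\rho_1e^{\Delta}dx .
\label{eq:ratio}
\end{equation}
Put $\kappa=16/(cK)\le2/5$. Equation~\ref{eq:phi} and the Cauchy--Schwarz inequality give
\[
\Big(\int\rho_1e^\Delta dx\Big)^2\le
\int\rho_1\Big(\frac2{1-F_1}\Big)^{\kappa}dx\ \cdot\int\rho_1\,e^{C'x+4t\min(Lx,2)}dx .
\]
Under $\rho_1$, the variable $F_1$ is uniform on $[0,1]$. The first factor therefore equals $2^\kappa/(1-\kappa)\le e^{3\kappa}$. The second factor tends to one. Indeed, its exponent tends to zero uniformly on $x\le z_t$, and by Equation~\ref{eq:tail} the bids above $z_t$ contribute at most $C'e^{8t-cKt/2}\to0$. Thus
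\begin{equation}
|\ln(P_i/\sigma_i)|\le\frac{25}{cK}\qquad(t\ge t_3),
\label{eq:close}
\end{equation}
where $t_3$ depends only on $K$, $L$ and $t_2$.

\medskip\noindent\emph{Step 5: the scores.}
By Equation~\ref{eq:duhamel}, $\sigma_1$ is proportional to $e^{\tilde\xi_1}$, where
\[
\tilde\xi_1(a,t)=E(0,t)\ln p_1(a,0,0)+\int_0^tE(s,t)\,[r_1(a,0,s)-K]\,ds .
\]
A zero bid wins almost surely, so $r_1(a,0,t)-K=\int A_0P_2\,db+\eta_1(a,t)$. Here $|\eta_1|$ is at most $L$ times the mean bid of the opponent, and so decays exponentially. Define
\[
\xi_1(a,t)=\tilde\xi_1(a,t)+\int_t^\infty E(t,s)^{-1}\eta_1(a,s)\,ds .
\]
Since $T(t)\to0$, the integral converges and tends to zero uniformly in $a$. Differentiation gives Equation~\ref{eq:hidden}. Equation~\ref{eq:close} then gives Equation~\ref{eq:choice} with $C=26/c$, which proves (ii).

If $T\equiv0$, Equation~\ref{eq:rep} at bid zero integrates to
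\[
\pi_1=e^{Kt-U}\int e^{\tilde\xi_1}da,\qquad \pi_2=e^{Kt+U}\int e^{\tilde\xi_2}db .
\]
Since $\ln(\pi_1/\pi_2)$ is bounded by Lemma~\ref{lem:race}, (iii) follows.

If the game is also plain, then $\eta_i=0$ and $\xi_i=\tilde\xi_i$. The bound in (iv) follows from Equation~\ref{eq:close} for $t\ge t_3$. For $t\le t_3$ it follows from Equation~\ref{eq:ratio}, because $\Delta\le8t_3+2L$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\medskip
We add two remarks. First, suppose that the hidden game is finite and $T\equiv0$, and let $\bar P_i$ be the time average of $P_i$. Then (ii) and (iii) give
\[
\frac{U(t)}t=\frac12\Big[\max_a\sum_bA_0(a,b)\bar P_2(b)-\max_b\sum_aB_0(a,b)\bar P_1(a)\Big]+O(1/t).
\]
If the averages converge, Equation~\ref{eq:choice} shows that every move that is not a best reply to the limit dies out exponentially. The limit is then a Nash equilibrium of the general--sum game $(A_0,B_0)$.

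Second, the proof gives $K_0$ of order $10^{12}$, but the constants are moderate for identical agents. Suppose that $S_1=S_2$, $B(a,x,b,y)=A(b,y,a,x)$, and the initial strategies coincide. Then $u\equiv0$, and Lemma~\ref{lem:race} is not needed for (i) and (ii). If $tT(t)\to\vartheta<1$, l'H\^opital's rule gives $\int_0^tE(s,t)ds\sim t/(1+\vartheta)$, and so
\[
\limsup_{t\to\infty}\osc\lambda_i\le2(K+1)\vartheta/(1+\vartheta).
\]
Equation~\ref{eq:balance} now yields Equation~\ref{eq:logistic} for large $t$, with $c=(1-\vartheta)/4$, provided that $cK\ge40$. For identical agents, (i) and (ii) therefore hold for every $\vartheta<1$, with $K_0=160/(1-\vartheta)$ and $C=104/(1-\vartheta)$.

\section{Examples}
\label{sec:example}

All games in this section are plain, have $K\ge K_0$, and possess optimal mixed strategies.

\subsection{Linear Payoff}

Let $a,b\in[0,1]$, and take $A=(a+2b)/3$ and $B=(2a+b)/3$. The payoff at a tie is $(b-a)/6$. Against the action $(b,y)=(0,0)$, the action $(a,x)=(0,0)$ earns zero and every other action earns less. By symmetry this pair is a strict Nash equilibrium. It is the only equilibrium, since optimal strategies in a zero--sum game are interchangeable.

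For any temperature allowed in Theorem~\ref{thm:main}, Equation~\ref{eq:hidden} gives, up to a function of time,
\[
\xi_1(a,t)=E(0,t)\xi_1(a,0)+\frac a3\int_0^tE(s,t)\,ds .
\]
The first term is bounded, and the integral tends to infinity. Hence both moves converge in distribution to $1$, from every admissible initial condition. The agents settle at the opposite end of the interval from the equilibrium, on the moves that are dominant in the hidden game.

\subsection{Quadratic Payoff}

Let $V$ be a vector field on $\mathbb R^d$ with compact support in $(0,1)^d$ and Lipschitz constant at most $1/4$. Any compactly supported Lipschitz field has this form after rescaling space and time. After a cutoff, so does any smooth differential equation near a compact invariant set. The map $G(a)=a+V(a)$ sends the cube into itself, because $|V(a)|$ is at most a quarter of the distance from $a$ to the boundary. Let $g:[0,1]^d\to[0,1]$ be Lipschitz. We take $S_1=S_2=[0,1]^d$ and
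\begin{equation}
A(a,b)=g(b)-\frac{|a-G(b)|^2}d,\qquad B(a,b)=-\frac{|b-G(a)|^2}d .
\label{eq:quadratic}
\end{equation}

\begin{theorem}
\label{thm:flow}
Consider the zero--sum game given by Equations~\ref{eq:game} and~\ref{eq:quadratic}, with $K\ge K_0$ and $T\equiv0$. For every admissible initial condition there is a solution $\gamma$ of $\dot\gamma=V(\gamma)$ such that, for $i=1,2$,
\begin{equation}
\int|a-\gamma(\ln t)|\,P_i(a,t)\,da=O(t^{-1/2}),\qquad
U(t)=\frac12\int_1^tg(\gamma(\ln s))\,ds+O(t^{1/2}).
\label{eq:flow}
\end{equation}
Conversely, every solution $\gamma$ in the open cube arises from some admissible initial condition.
\end{theorem}

\begin{proof}
Choose $t_0\ge1$ and a point $\mu^0$ of the cube. Write the initial scores in Theorem~\ref{thm:main}(iv) as $-t_0|a-\mu^0|^2/d+\omega_i(a)$, with $\omega_i$ bounded. By Equation~\ref{eq:hidden}, up to a function of time,
\[
\xi_i(a,t)=-\frac{t+t_0}d\,|a-\mu_i(t)|^2+\omega_i(a),\qquad
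(t+t_0)\mu_i(t)=t_0\mu^0+\int_0^t\!\!\int G(b)P_j(b,s)\,db\,ds,
\]
where $j\ne i$. The centers $\mu_i$ lie in the cube. Truncating an isotropic Gaussian to a cube that contains its center does not increase its second moment about that center. Theorem~\ref{thm:main}(iv) therefore gives
\begin{equation}
\int|a-\mu_i|\,P_i\,da\le\Lambda'(t+t_0)^{-1/2},\qquad \Lambda'=d\,\Lambda\max_ie^{\osc\omega_i}.
\label{eq:width}
\end{equation}

Let a dot denote differentiation with respect to $\tau=\ln(1+t/t_0)$, and put $\varepsilon=\frac54\Lambda't_0^{-1/2}$. Since $G$ has Lipschitz constant at most $5/4$,
\[
|\dot\mu_i-G(\mu_j)+\mu_i|\le\varepsilon e^{-\tau/2}.
\]
The distance $n=|\mu_1-\mu_2|$ starts at zero and satisfies $\dot n\le-\frac74n+2\varepsilon e^{-\tau/2}$ almost everywhere. Hence $n\le\frac85\varepsilon e^{-\tau/2}$, and consequently
\[
|\dot\mu_1-V(\mu_1)|\le3\varepsilon e^{-\tau/2}.
\]

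This error decays faster than the flow can separate points, so the standard shadowing argument applies (compare~\cite{Benaim}). Let $\Psi_\tau$ be the flow of $V$, whose Lipschitz constant is at most $e^{|\tau|/4}$. Regard $\mu_1$ as a function of $\tau$. For $s\ge\tau$, the curve $s\mapsto\Psi_{\tau-s}(\mu_1(s))$ has speed at most $3\varepsilon e^{(s-\tau)/4}e^{-s/2}$. Therefore $\mu^*=\lim_{s\to\infty}\Psi_{-s}(\mu_1(s))$ exists, and
\begin{equation}
|\mu_1(\tau)-\Psi_\tau(\mu^*)|\le12\,\varepsilon e^{-\tau/2}.
\label{eq:shadow}
\end{equation}
Let $\gamma$ be the solution with $\gamma(\ln t_0)=\mu^*$. The first claim in Equation~\ref{eq:flow} follows from Equations~\ref{eq:width} and~\ref{eq:shadow}, the bound on $n$, and $\ln(t+t_0)-\ln t=O(1/t)$.

Inserting this claim into Equation~\ref{eq:hidden}, we see that the quadratic terms nearly cancel in the difference of the scores. Uniformly in $a$,
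\[
\xi_1(a,t)-\xi_2(a,t)=\int_1^tg(\gamma(\ln s))\,ds+O(t^{1/2}).
\]
Theorem~\ref{thm:main}(iii) now gives the second claim.

For the converse, let both initial strategies be proportional to $e^{-t_0|a-\mu^0|^2/d}$ and independent of the bid. Then $L=0$ and the $\omega_i$ are constant, so $\Lambda'$ does not depend on $t_0$ or $\mu^0$. For fixed $t_0$, the map $\mu^0\mapsto\mu^*$ is a uniform limit of continuous maps. By Equation~\ref{eq:shadow}, it moves points by at most $12\varepsilon$.

A given solution $\gamma$ in the open cube is either constant or contained in the support of $V$, so it keeps a positive distance from the boundary. Take $t_0$ so large that $12\varepsilon$ is smaller than this distance. The map $\mu^0\mapsto\gamma(\ln t_0)+\mu^0-\mu^*$ sends the closed ball of radius $12\varepsilon$ around $\gamma(\ln t_0)$ into itself. By Brouwer's theorem it has a fixed point, and there $\mu^*=\gamma(\ln t_0)$, as required.
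\end{proof}

Thus play in a zero--sum game can approach a limit cycle or follow the Lorenz attractor. A field with several sinks gives several stable outcomes, and the function $g$ can assign them different long--run rewards.

\subsection{A Game on the Unit Square}

Our last example has one--dimensional actions. Let $\theta\approx1.4656$ be the real root of $\theta^3=\theta^2+1$.

\begin{theorem}
\label{thm:square}
There is a zero--sum game on $[0,1]^2$, with value zero and with a payoff that is constant on the interior of each of eighteen triangles tiling the square, for which the replicator dynamics with $T\equiv0$ satisfies
\[
\limsup_{t\to\infty}\frac{U(t)}t=-\liminf_{t\to\infty}\frac{U(t)}t=\frac{\theta-1}{2(\theta+1)}\approx0.094 .
\]
This holds for uniform initial strategies, and for all initial strategies whose logarithms have sufficiently small supremum norm and Lipschitz constant.
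\end{theorem}

\begin{proof}
The hidden game is Shapley's~\cite{Shapley}. Moves are integers modulo $3$. We set $A=1$ if $b=a$, and $B=1$ if $b=a+1$; all other entries are zero. The rows and columns of $(A-B)/2$ sum to zero, so the game~\ref{eq:game} has value zero. Fix $K\geq K_0$ and $L=1$, which fixes $\Lambda$.

With indices modulo $6$, put $z_{2a}=\xi_1(a)$, $z_{2a-1}=\xi_2(a)$, $w_{2a}=P_1(a)$ and $w_{2a-1}=P_2(a)$. The weights $w_j$ of each parity sum to one, and Theorem~\ref{thm:main} gives
\begin{equation}
\frac{dz_{j+1}}{dt}=w_j,\qquad w_j\le\Lambda e^{z_j-z_l}\quad\text{whenever } l\equiv j \pmod 2 .
\label{eq:six}
\end{equation}

\emph{One round.} Round $k$ starts from a state with $|z_k-z_{k-2}|\le1$ in which the gaps $d_i=z_{k-i}-z_{k-i-2}$, $i=1,2,3$, all lie in an interval $[H,3H]$. Note that $z_{k-1}-z_{k+1}=d_1+d_3$. The round ends when this difference first reaches zero. Let $s$ be the time elapsed in the round, and let $W(s)$ be the integral of $2-w_{k-1}-w_k$ over that time. The scores $z_k$ and $z_{k+1}$ increase by amounts between $s-W$ and $s$. The other four increase by amounts between $0$ and $W$. We claim that, for large $H$, $W$ is bounded in terms of $\Lambda$ alone.

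All scores have speeds in $[0,1]$. For $s\le H/2$, the weights $w_{k+1}$, $w_{k-3}$ and $w_{k-4}$ are therefore at most $\Lambda e^{-H/2}$. The difference $z_k-z_{k-2}$ then grows at speed $w_{k-1}-w_{k-3}\ge1/2$, so $w_{k-2}\le\Lambda e^{1-s/2}$. Thus $W(H/2)=O(1)$.

Now continue for as long as the round has not ended, $s\le7H$, and $W\le H/10$. During this time the differences $z_k-z_{k-2}$, $z_{k-1}-z_{k-3}$ and $z_{k-2}-z_{k-4}$ are at least $H/4$. Hence $w_{k-2}$, $w_{k-3}$ and $w_{k-4}$ are at most $\Lambda e^{-H/4}$. The positive difference $z_{k-1}-z_{k+1}$ decreases at speed $w_k-w_{k-2}\ge1/2$, so by Equation~\ref{eq:six} the integral of $w_{k+1}$ is at most $2\Lambda$. Thus $W=O(1)$, and $W$ cannot reach $H/10$. The round therefore ends at $s=d_1+d_3+O(1)<7H$, and the gaps for round $k+1$ are
\begin{equation}
(d_1+d_3,\ d_1,\ d_2)+O(1).
\label{eq:recursion}
\end{equation}

\emph{All rounds.} The linear map in Equation~\ref{eq:recursion} has the eigenvector $v=(\theta^2,\theta,1)$ with eigenvalue $\theta$. Its operator norm with respect to $\|d\|=\max_i|d_i|/v_i$ is $\theta$. Suppose that initially
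\begin{equation}
|z_0-z_{-2}|<1,\qquad \|d-Mv\|<1,
\label{eq:initial}
\end{equation}
where $d$ is the gap vector for round $0$. By induction, the gaps for round $k$ satisfy $\|d-M\theta^kv\|\le C''\theta^k$, with $C''$ independent of $M$. Indeed, since $\theta^2<3$, for large $M$ this bound places the gaps in $[H,3H]$ with $H=(M-C'')\theta^k$, so the preceding argument applies to every round.

The other two eigenvalues have modulus $\theta^{-1/2}<1$. Hence the gaps equal $M'\theta^kv+O(1)$ for some $M'>0$, and round $k$ lasts $M'\theta^{k+3}+O(1)$. Within round $k$, the largest score of the same parity as $k$ increases by $s+O(1)$, while the largest score of the other parity changes by $O(1)$. By Theorem~\ref{thm:main}(iii), $U$ changes by $(-1)^ks/2+O(1)$. Summing the geometric series, we find that at the end of round $k$
\[
\frac{U(t)}t=(-1)^k\frac{\theta-1}{2(\theta+1)}+o(1).
\]
Up to $o(1)$, the ratio is monotone within each round. This gives the stated upper and lower limits.

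\emph{The square.} Choose move distributions whose logarithms satisfy $z_0=z_{-2}$ and $d=Mv$. Cut each agent's unit interval into three pieces with these probabilities as lengths. A point represents the move attached to its piece, and the bid is its relative position in the piece, with the left endpoint included. For $T\equiv0$, Equation~\ref{eq:rep} is unchanged by this relabeling. Each of the nine rectangles is cut by its diagonal into two triangles of constant payoff. Uniform strategies, and all those close to them in the stated sense, are admissible with $L=1$ and satisfy Equation~\ref{eq:initial}.
\end{proof}

\section{Conclusion}
\label{sec:discussion}

We have shown that a race of bids for a large prize makes two learners in a zero--sum game behave as in an arbitrary bounded general--sum game, provided that the temperature is zero or decays fast enough. At zero temperature this produces arbitrary flows in logarithmic time, and average rewards that never settle, in games that have a value. At any constant positive temperature the same games have a globally attracting steady state~\cite{Lascu}. For continuous payoffs, exploration is needed only to make the strategies converge. For auction--type payoffs, even the average reward can fail to converge without it.

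Several questions remain. We do not know the smallest prize for which Theorem~\ref{thm:main} holds, or whether the range $\vartheta<1$ obtained for identical agents extends to all games and initial conditions. Our results concern the deterministic replicator equations, and it is open whether they survive discrete updates with sampled rewards. Finally, the political advertisement game of~\cite{Galstyan} is singular at a single point. It would be interesting to know whether a singularity of that type can also conceal a general--sum game.

\section*{Appendix}

Here we prove Lemma~\ref{lem:race}. The idea is that an agent can concentrate near zero only as far as the opponent's past bids have pushed him.

Put $\ell(t)=(1+L)(1+t)$. Equation~\ref{eq:profile} gives $-\ell x\le h_i\le2\phi_i+\ell x$. The lower bound shows that $\rho_i(x,s)\le e\,\pi_i(s)$ whenever $s\le t$ and $x\le1/\ell(t)$. For such $x$, and $j\neq i$, it follows that $2\phi_i(x,t)\le4eKx\int_0^t\pi_j\,ds$. Define
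\[
M_i(t)=\ell(t)+11K\int_0^t\pi_j(s)\,ds .
\]
Then $|h_i|\le1$ for $x\le1/M_i$, and so
\begin{equation}
\pi_i/e\le\rho_i(x)\le e\,\pi_i\quad(0\le x\le1/M_i),\qquad \pi_i\le eM_i .
\label{eq:flat}
\end{equation}
The last inequality holds because $\rho_i$ has unit mass.

At bid zero, $|r_i-K|\le1\le\delta K$. Equations~\ref{eq:rep} and~\ref{eq:lambda} therefore give, for $t\ge t_1$,
\[
\Big|\frac{d\ln\pi_1}{dt}-(K-u)\Big|\le2\delta K,\qquad
\Big|\frac{d\ln\pi_2}{dt}-(K+u)\Big|\le2\delta K .
\]
Let $N=\sqrt{\pi_1\pi_2}$. Since $|u|\le K+1$,
\begin{equation}
\frac{d\ln\pi_i}{dt}\ge-3\delta K,\qquad \frac{d\ln N}{dt}\ge(1-2\delta)K\ge\frac45K .
\label{eq:rates}
\end{equation}

We next bound $R=\max(\pi_1,\pi_2)/N$. Fix $t\ge t_1$, and suppose by symmetry that $\pi_1(t)\ge\pi_2(t)$. For $t_1\le s\le t$, Equation~\ref{eq:rates} gives the two bounds
\[
\pi_2(s)\le N(t)\,e^{3\delta K(t-s)},\qquad
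\pi_2(s)\le R(s)N(t)\,e^{-(1-2\delta)K(t-s)} .
\]
Taking their geometric mean, and using $\delta\le1/10$, we get $\pi_2(s)\le N(t)\sqrt{R(s)}\,e^{-K(t-s)/4}$. Substituting this into $\pi_1\le eM_1$ yields
\[
R(t)\le\epsilon(t)+30K\int_{t_1}^t\sqrt{R(s)}\,e^{-K(t-s)/4}ds,\qquad
\epsilon(t)=\frac e{N(t)}\Big[\ell(t)+11K\int_0^{t_1}(\pi_1+\pi_2)\,ds\Big].
\]
Here $\epsilon(t)\to0$ exponentially, by Equation~\ref{eq:rates}. Now use $30\sqrt R\le R/8+1800$, and set
\[
J(t)=\frac K8\int_{t_1}^tR(s)e^{-K(t-s)/4}ds .
\]
Then $R\le\epsilon+7200+J$, and hence
\[
\frac{dJ}{dt}=\frac K8R-\frac K4J\le\frac K8\,(\epsilon+7200-J).
\]
It follows that $\limsup J\le7200$. Thus $R\le C_1:=15000$ from some time on, that is, $N/C_1\le\pi_i\le C_1N$.

By Equation~\ref{eq:rates} again, $M_i\le(\frac{55}4C_1+o(1))N$. So there is a time $t_2$ after which both $R\le C_1$ and $M_i\le14C_1N$. Applying Equation~\ref{eq:flat} up to the bid $x_0=1/(14C_1N)$, we obtain
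\[
\frac1{14eC_1^2}\le F_i(x_0)\le\frac e{14}<\frac12\qquad(i=1,2).
\]
Agent $i$ has the lower bid with probability at least $F_i(x_0)(1-F_j(x_0))\ge c$, where $c=1/(28eC_1^2)$. Also $C_1^{-2}\le\pi_1/\pi_2\le C_1^2$.

Finally, suppose that $T\equiv0$. Then $t_1=0$, $e^{-L}\le\pi_i(0)\le e^L$, and $|d\ln\pi_i/dt|\le2K+2$. All the error terms above are then bounded in terms of $K$ and $L$ alone, and so is $t_2$. \hfill$\square$

\end{document}
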